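\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\gap}{\vspace{0.1in}}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\R}{\mathbb R}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Overall Convergence of Two-stage Distributed Algorithms for Convex Sparse Optimization: An Elementary Exchange Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the overall convergence theorem of Shen, Hu, and Hathibelagal Kammara for two-stage distributed schemes that solve LASSO, basis pursuit denoising (BPDN), and their extensions. The theorem depends on the sensitivity of a regularized basis pursuit (BP) problem to its right-hand side: the minimizer is continuous for an arbitrary norm and Lipschitz continuous for the $\ell_1$-norm. We obtain both properties from one inequality. If two minimizers are much farther apart than their right-hand sides, then both can be moved almost to their midpoint without losing feasibility, and this reduces the sum of the two regularization terms. The argument uses only convexity and the compactness of the unit sphere. It also shows that the continuity is uniform and that the Lipschitz constant is independent of the regularization parameter.
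\end{abstract}

\section{Motivation and Introduction} \label{sect:introduction}

In large sparse recovery problems, the columns of the measurement matrix may be spread over a network in which no agent can store them all. A typical example is the LASSO, $\min_{x \in \R^N} \frac12\|Ax-b\|_2^2+\lambda\|x\|_1$, with a dense $A\in\R^{m\times N}$ and $N\gg m$. Shen, Hu, and Hathibelagal Kammara \cite{SHK} solve this problem, the BPDN, and their extensions in two distributed stages. The first stage computes a dual solution $y_*$. The second solves a regularized BP-like problem whose right-hand side is determined by $y_*$. Since the first stage is stopped after finitely many steps, the second stage receives a perturbed right-hand side. The overall convergence theorem \cite[Theorem 6.4]{SHK} states that the combined scheme still converges and that, for the $\ell_1$-norm, the error bounds of the two stages add.

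The difficulty of this theorem lies in the dependence of the second-stage minimizer on the right-hand side, for which \cite{SHK} gives two separate arguments. Continuity \cite[Theorem 6.2]{SHK} is proved by taking limits in the optimality conditions, after bounding the minimizers and constructing a bounded selection of multipliers \cite[Proposition 6.1]{SHK}. Lipschitz continuity \cite[Theorem 6.3]{SHK} is proved by converting the optimality conditions into a linear complementarity problem. Both arguments invoke a Lipschitz theorem for such problems, which is stated there without proof.

Shorter derivations are available from the classical theory of polyhedra. Continuity follows from Hoffman's error bound \cite{Hoffman} and a compactness argument. For Lipschitz continuity, one uses the optimality conditions to write the graph of the solution map as a finite union of polyhedra, applies the results of Walkup and Wets \cite{WalkupWets} or Robinson \cite{Robinson}, and joins the local estimates along a line segment. The case of projection onto a moving polyhedron is treated in \cite{Yen}, and recent stability results for related sparse problems also rest on polyhedral descriptions of the solution map \cite{Everink, MengWuYang, YangYaoZhang}. In these derivations, much of the work is done by the theorems quoted.

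The proof given here needs no optimality conditions, error bounds, or polyhedral decompositions. It compares two minimizers $x$ and $x'$ directly with the points $x+w$ and $x'-w$, where $Aw=0$. This exchange is a known device from proximity theory. It was used by Cook, Gerards, Schrijver, and Tardos \cite{CGST} for linear objectives, by Granot and Skorin-Kapov \cite{GranotSK} for separable quadratic objectives, and by Hochbaum and Shanthikumar \cite{HochbaumS} for separable convex objectives; see also \cite{ENV}. These works are the closest to ours in method. They find $w$ by decomposing $x'-x$ into sign-compatible generators of a cone. We instead use the fact that the nonzero signs of a limit persist along a convergent sequence, in the spirit of Stewart's bound for scaled projections \cite{Stewart}. Our contribution is to take $w$ to be half of a limiting direction. Both exchanged points then lie near the midpoint of $x$ and $x'$, so the same exchange handles norms that are neither separable nor polyhedral.

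Section~\ref{sect:formulation} describes the problems solved in the two stages. Section~\ref{sect:sensitivity} contains the exchange argument, and Section~\ref{sect:overall} deduces the overall convergence theorem from it. Section~\ref{sect:conclusions} concludes the paper.

{\it Notation}. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\star$ for an arbitrary norm, and $\|\cdot\|_\diamond$ for the dual of $\|\cdot\|_\star$. The image of a set $\Ccal$ under a matrix $A$ is denoted by $A\Ccal$.

\section{Problem Formulation and Solution Properties} \label{sect:formulation}

Fix $A\in\R^{m\times N}$, $E\in\R^{n\times N}$, $b\in\R^m$, $\alpha>0$, and a nonempty polyhedral set $\Ccal:=\{x\in\R^N \,|\, Cx\le d\}$. No rank condition is imposed on $A$, $C$, or $E$, and $\Ccal$ may be unbounded or have empty interior. The schemes of \cite{SHK} involve the following problems.

\gap

\noindent $\bullet$ {\bf First Stage for the LASSO-like Problem}. For $\min_{x\in\Ccal}\frac12\|Ax-b\|^2+\|Ex\|_\star$, the first stage solves the dual problem
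\begin{equation} \label{eqn:Lasso_dual}
 \min_{y,\ \mu\ge0,\ \|v\|_\diamond\le1}\Big\{\tfrac12\|y\|^2+b^Ty+d^T\mu \ : \ A^Ty+E^Tv+C^T\mu=0\Big\}.
\end{equation}
An output $y$ is passed to the second stage as the right-hand side $\beta(y):=b+y$.

\gap

\noindent $\bullet$ {\bf First Stage for the BPDN-like Problem}. For $\min\{\|Ex\|_\star \,|\, x\in\Ccal,\ \|Ax-b\|\le\sigma\}$ with $\sigma>0$, the first stage solves
\begin{equation} \label{eqn:BPDN_dual}
 \min_{y,\ \mu\ge0,\ \|v\|_\diamond\le1}\Big\{\sigma\|y\|+b^Ty+d^T\mu \ : \ A^Ty+E^Tv+C^T\mu=0\Big\}.
\end{equation}
Here the right-hand side is $\beta(y):=b+\sigma y/\|y\|$. The definition of this scheme thus presupposes that the dual solution has $y_*\ne0$. Remark~\ref{remark:nonzero} confirms that this is automatic in the setting of \cite{SHK}.

\gap

\noindent $\bullet$ {\bf Second Stage: the Regularized BP-like Problem}. Given $z\in A\Ccal$, the second stage solves
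\begin{equation} \label{eqn:rBP}
 (P_z): \quad \min_{x\in\R^N}\ F(x):=f(x)+\frac\alpha2\|x\|^2 \quad \mbox{subject to}\quad Ax=z,\ \ x\in\Ccal,
\end{equation}
with $f(x)=\|Ex\|_\star$.

\gap

In (\ref{eqn:rBP}) we allow any convex $f:\R^N\to\R$ that is Lipschitz continuous with some constant $K$. This includes $\|Ex\|_\star$, with $K=\max_{\|x\|=1}\|Ex\|_\star$. It also includes every convex piecewise affine (PA) function
\begin{equation} \label{eqn:PA}
 f(x)=\max_{i=1,\ldots,\ell} f_i(x), \qquad f_i(x):=p_i^Tx+\gamma_i,
\end{equation}
with $K=\max_i\|p_i\|$. The function $\|Ex\|_1=\max_{\xi\in\{-1,1\}^n}(E^T\xi)^Tx$ has the form (\ref{eqn:PA}).

For any such $f$, the objective $F$ is continuous and strictly convex. It is coercive because $f(x)\ge f(0)-K\|x\|$. Hence $(P_z)$ has exactly one minimizer for each $z\in A\Ccal$, which we denote by $S(z)$.

\section{Sensitivity of the Regularized BP-like Problem: An Exchange Approach} \label{sect:sensitivity}

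We first construct the vector to be exchanged.

\begin{lemma} \label{lem:half}
Let $\Vcal\subset\R^N$ be a finite set and let $\varepsilon>0$. There exists $L>0$, depending only on $A$, $\Vcal$, and $\varepsilon$, such that every $u\in\R^N$ with $\|u\|>L\|Au\|$ admits a vector $w$ with $Aw=0$ and the following properties:
\begin{itemize}
 \item[(a)] $\|w-\frac12u\|\le\varepsilon\|u\|$;
 \item[(b)] for each $c\in\Vcal$, there exists $\theta\in[0,1]$ such that $c^Tw=\theta\, c^Tu$.
\end{itemize}
\end{lemma}

\begin{proof}
Otherwise, for each $k\in\mathbb N$ there is a vector $u^k$ with $\|u^k\|>k\|Au^k\|$ that admits no such $w$. All the conditions are preserved when $(u,w)$ is multiplied by a positive number, so we may take $\|u^k\|=1$. Along a subsequence, $u^k\to\bar u$ with $A\bar u=0$. Set $w:=\frac12\bar u$. Then $Aw=0$, and (a) holds for $u=u^k$ when $k$ is large. As for (b), if $c^T\bar u=0$, take $\theta=0$. If $c^T\bar u\ne0$, take $\theta=c^Tw/c^Tu^k$, which is defined for large $k$ and tends to $\frac12$. Since $\Vcal$ is finite, $u^k$ admits $w$ for all large $k$ in the subsequence, a contradiction.
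\end{proof}

Both sensitivity properties now follow from a single comparison of objective values.

\begin{theorem} \label{thm:sensitivity}
Let $f:\R^N\to\R$ be convex and Lipschitz continuous with constant $K$.
\begin{itemize}
 \item[(i)] For each $\varepsilon\in(0,\frac14]$, there exists $L>0$, depending only on $A$, $C$, and $\varepsilon$, such that
 \[
  \|S(z')-S(z)\|\le\max\Big\{L\|z'-z\|,\ \frac{16K\varepsilon}{\alpha}\Big\}, \qquad \forall\ z,z'\in A\Ccal.
 \]
 In particular, $S$ is uniformly continuous on $A\Ccal$.
 \item[(ii)] If $f$ is the convex PA function (\ref{eqn:PA}), then there exists $L>0$, depending only on $A$, $C$, and $p_1,\ldots,p_\ell$, such that $\|S(z')-S(z)\|\le L\|z'-z\|$ for all $z,z'\in A\Ccal$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Vcal$ consist of the rows of $C$, written as column vectors. For (ii), add all the differences $p_i-p_j$ to $\Vcal$ and take $\varepsilon=\frac14$. Let $L$ be given by Lemma~\ref{lem:half}. Put $x:=S(z)$, $x':=S(z')$, and $u:=x'-x$, so that $Au=z'-z$. If $\|u\|\le L\|Au\|$, there is nothing to prove. We therefore suppose that $\|u\|>L\|Au\|$, so $u \ne 0$, and take $w$ from the lemma.

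For each row $c^T$ of $C$, property (b) gives $\theta\in[0,1]$ with
\[
 c^T(x+w)=c^T(x+\theta u), \qquad c^T(x'-w)=c^T(x'-\theta u).
\]
The points $x+\theta u$ and $x'-\theta u$ lie on the segment $[x,x']\subseteq\Ccal$. Hence $x+w$ and $x'-w$ satisfy every inequality defining $\Ccal$. Since $Aw=0$, they are feasible for $(P_z)$ and $(P_{z'})$, respectively, and so
\[
 F(x)+F(x')\le F(x+w)+F(x'-w).
\]
By (a) and $\varepsilon\le\frac14$, the quadratic terms satisfy
\[
 \|x\|^2+\|x'\|^2-\|x+w\|^2-\|x'-w\|^2=\tfrac12\|u\|^2-2\big\|w-\tfrac12u\big\|^2\ge\tfrac14\|u\|^2.
\]
Combining the last two displays, we obtain
\begin{equation} \label{eqn:key}
 \frac\alpha8\|u\|^2\ \le\ f(x+w)+f(x'-w)-f(x)-f(x').
\end{equation}

(i) By (a), both $x+w$ and $x'-w$ are within $\varepsilon\|u\|$ of $\frac12(x+x')$. The Lipschitz continuity and convexity of $f$ give
\[
 f(x+w)+f(x'-w)\le 2f\Big(\frac{x+x'}2\Big)+2K\varepsilon\|u\|\le f(x)+f(x')+2K\varepsilon\|u\|.
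\]
Thus (\ref{eqn:key}) yields $\|u\|\le16K\varepsilon/\alpha$, which proves the estimate. Uniform continuity follows by choosing first $\varepsilon$ and then $\|z'-z\|$ small.

(ii) Choose $i$ and $j$ with $f(x+w)=f_i(x+w)$ and $f(x'-w)=f_j(x'-w)$. By (b), we have $(p_i-p_j)^Tw=\theta(p_i-p_j)^Tu$ for some $\theta\in[0,1]$. Therefore
\begin{align*}
 f(x+w)+f(x'-w) &= f_i(x+\theta u)+f_j(x'-\theta u)\\
 &= (1-\theta)f_i(x)+\theta f_i(x')+\theta f_j(x)+(1-\theta)f_j(x') \ \le\ f(x)+f(x').
\end{align*}
Now (\ref{eqn:key}) forces $u=0$, a contradiction. Hence $\|u\|\le L\|z'-z\|$.
\end{proof}

Statements (i) and (ii) contain Theorems 6.2 and 6.3 of \cite{SHK}, respectively.

\section{Overall Convergence of the Two-stage Algorithms} \label{sect:overall}

Let $(y^k)$ be the first-stage iterates, and put $z^k:=\beta(y^k)$. If the first stage is stopped at step $k$, the second stage is run on $(P_{z^k})$. We denote its $s$th iterate by $x^{k,s}$ and its error by
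\[
 e_{k,s}:=\|x^{k,s}-S(z^k)\|.
\]
This iterate is written $x^s$ in the statement of \cite[Theorem 6.4]{SHK} and $x^s(\widehat b^k)$ in its proof. We now prove that theorem, keeping both indices visible.

\begin{theorem} \label{thm:overall}
Let $y_*$ be the $y$-part of a solution of (\ref{eqn:Lasso_dual}) (resp. (\ref{eqn:BPDN_dual}), with $y_*\ne0$), and let $z_*:=\beta(y_*)$. Suppose that $y^k\to y_*$ and that, for every large $k$, we have $z^k\in A\Ccal$ and $e_{k,s}\to0$ as $s\to\infty$. Then $(P_{z_*})$ with $f(x)=\|Ex\|_\star$ has a unique solution $x_*$, and:
\begin{itemize}
 \item[(i)] For any norm $\|\cdot\|_\star$, there are numbers $\rho_k\to0$ such that, for all large $k$ and all $s$,
 \begin{equation} \label{eqn:total}
  \big|\,\|x^{k,s}-x_*\|-e_{k,s}\,\big|\le\rho_k.
 \end{equation}
 In particular, $\lim_{k\to\infty}\lim_{s\to\infty}x^{k,s}=x_*$.
 \item[(ii)] For the $\ell_1$-norm, there is a constant $M$, independent of $\alpha$, such that, for all large $k$ and all $s$,
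 \[
  \|x^{k,s}-x_*\|\le M\|y^k-y_*\|+e_{k,s}.
 \]
 In particular, if $\|y^k-y_*\|=O(1/k^q)$ and $e_{k,s}=O(1/s^r)$, then $\|x^{k,s}-x_*\|=O(1/k^q)+O(1/s^r)$.
\end{itemize}
\end{theorem}

\begin{proof}
For all large $k$,
\begin{equation} \label{eqn:beta}
 \|z^k-z_*\|\le\kappa\|y^k-y_*\|,
\end{equation}
where $\kappa=1$ for the LASSO-like problem and $\kappa=2\sigma/\|y_*\|$ for the BPDN-like problem. The second value comes from the identity
\[
 \frac{y}{\|y\|}-\frac{y_*}{\|y_*\|}=\frac{y-y_*}{\|y_*\|}+\frac{\|y_*\|-\|y\|}{\|y_*\|}\cdot\frac{y}{\|y\|}, \qquad y\ne0.
\]
Hence $z^k\to z_*$. Since $S$ is uniformly continuous by Theorem~\ref{thm:sensitivity}(i), the sequence $(S(z^k))$ is Cauchy. Its limit lies in $\Ccal$ and is mapped by $A$ to $z_*$. Thus $z_*\in A\Ccal$, and $x_*=S(z_*)$ is well defined. Set $\rho_k:=\|S(z^k)-S(z_*)\|$. Then (\ref{eqn:total}) is the triangle inequality.

(i) The continuity of $S$ gives $\rho_k\to0$. Therefore $\lim_{s\to\infty}x^{k,s}=S(z^k)$ tends to $x_*$ as $k\to\infty$.

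(ii) Theorem~\ref{thm:sensitivity}(ii) and (\ref{eqn:beta}) give $\rho_k\le L\kappa\|y^k-y_*\|$, where $L$ depends only on $A$, $C$, and $E$. Take $M:=L\kappa$ and apply (\ref{eqn:total}).
\end{proof}

The proof of the theorem is complete. The two remarks below concern its formulation.

\begin{remark} \rm \label{remark:limit}
The limit ``$k,s\to\infty$'' in \cite{SHK} is established there by letting $s\to\infty$ for fixed $k$ and then $k\to\infty$, as in (i). Estimate (\ref{eqn:total}) also covers the joint limit: $x^{k,s}\to x_*$ jointly if and only if $e_{k,s}\to0$ jointly. Convergence for each fixed $k$ does not by itself imply this, as the iterates $x^{k,s}=S(z^k)+(k/s)h$ with $h\ne0$ show. In the same way, the constant in the term $O(1/s^r)$ of (ii) is the one assumed for the second stage, and it is uniform in $k$ whenever that assumption is.
\end{remark}

\begin{remark} \rm \label{remark:nonzero}
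The standing assumptions of \cite{SHK} for the BPDN-like problem include $0\in\Ccal$ and a positive optimal value. Under them $y_*\ne0$, so the scheme is well defined. This is shown in \cite[Lemma 4.3]{SHK}; for completeness, here is a direct verification. The polyhedron $\{x\in\Ccal \,|\, Ex=0\}$ contains $0$, and a linear image of a polyhedron is closed \cite[Theorem 19.3]{Rockafellar}. Hence $\frac12\|Ax-b\|^2$ has a minimizer $\bar x$ on this polyhedron. The vector $y:=A\bar x-b$ satisfies $\|y\|>\sigma$, since otherwise the optimal value would be zero. The multiplier rule for linear constraints gives $v$ and $\mu\ge0$ with $A^Ty+E^Tv+C^T\mu=0$ and $\mu^TC\bar x=\mu^Td$. Multiplying the first equation by $\bar x^T$ gives $(y+b)^Ty+d^T\mu=0$. The objective of (\ref{eqn:BPDN_dual}) at $(y,\mu,v)$ is therefore $\|y\|(\sigma-\|y\|)<0$, and a small positive multiple of $(y,\mu,v)$ is feasible with a negative value. On the other hand, $d\ge0$, so every feasible point with $y=0$ has a nonnegative value. Hence $y_*\ne0$.
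\end{remark}

\section{Conclusions} \label{sect:conclusions}

The overall convergence theorem for the two-stage schemes of \cite{SHK} has been derived from one compactness lemma and the exchange inequality (\ref{eqn:key}), for an arbitrary norm and an arbitrary polyhedral constraint set. The same argument shows that the second-stage solution is uniformly continuous in its right-hand side. For the $\ell_1$-norm, it also shows that the first-stage error is amplified by a factor that stays bounded as $\alpha\to0$, which is the regime required for exact regularization. The constant $L$ is obtained by compactness, and we have not estimated its size.

\begin{thebibliography}{99}

\bibitem{CGST} W. Cook, A.M.H. Gerards, A. Schrijver, and \'E. Tardos. Sensitivity theorems in integer linear programming. {\it Mathematical Programming}, 34:251--264, 1986.

\bibitem{ENV} F. Ekbatani, B. Natura, and L.A. V\'egh. Circuit imbalance measures and linear programming. arXiv:2108.03616, 2021.

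\bibitem{Everink} J.M. Everink, Y. Dong, and M.S. Andersen. The geometry and well-posedness of sparse regularized linear regression. arXiv:2409.03461, 2024.

\bibitem{GranotSK} F. Granot and J. Skorin-Kapov. Some proximity and sensitivity results in quadratic integer programming. {\it Mathematical Programming}, 47:259--268, 1990.

\bibitem{HochbaumS} D.S. Hochbaum and J.G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. {\it Journal of the ACM}, 37:843--862, 1990.

\bibitem{Hoffman} A.J. Hoffman. On approximate solutions of systems of linear inequalities. {\it Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

\bibitem{MengWuYang} K. Meng, P. Wu, and X. Yang. Lipschitz continuity of solution multifunctions of extended $\ell_1$ regularization problems. arXiv:2406.16053, 2024.

\bibitem{Robinson} S.M. Robinson. Some continuity properties of polyhedral multifunctions. {\it Mathematical Programming Study}, 14:206--214, 1981.

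\bibitem{Rockafellar} R.T. Rockafellar. {\it Convex Analysis}. Princeton University Press, 1970.

\bibitem{SHK} J. Shen, J. Hu, and E.K. Hathibelagal Kammara. Column partition based distributed algorithms for coupled convex sparse optimization: dual and exact regularization approaches. arXiv:2002.08561, 2020.

\bibitem{Stewart} G.W. Stewart. On scaled projections and pseudoinverses. {\it Linear Algebra and its Applications}, 112:189--193, 1989.

\bibitem{WalkupWets} D.W. Walkup and R.J.-B. Wets. A Lipschitzian characterization of convex polyhedra. {\it Proceedings of the American Mathematical Society}, 23:167--173, 1969.

\bibitem{YangYaoZhang} P. Yang, W. Yao, and J. Zhang. A composite representation theorem for solution mappings in regularized composite optimization with applications to Hausdorff Lipschitz stability. arXiv:2610.17105, 2026.

\bibitem{Yen} N.D. Yen. Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. {\it Mathematics of Operations Research}, 20:695--708, 1995.

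\end{thebibliography}

\end{document}
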